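# The Computational Price of Globalized Distributional Robustness with Two Norms

Claude

*Autonomous unpublished manuscript*

The globalized distributionally robust counterpart of Liu, Chen, and Wang uses one distance to define an ambiguity set and another to limit constraint violation outside it. If both are the same type-1 Wasserstein distance, globalization only bounds a dual variable. We study its cost in two-stage problems when the two ground norms differ. A safe solution is an $(\alpha,\beta)$-approximation if it costs no more than the optimum with the radius multiplied by $\alpha$ and the tolerance divided by $\beta$.

We first consider network lot-sizing on a box, where each norm is a weighted sum of regional maxima over a partition of the stores. Equal or nested partitions admit an exact polynomial-time algorithm. For arbitrary partitions, an $(\alpha,\beta)$-approximation takes polynomial time if $1/\alpha+1/\beta<1$ and is Unique-Games-hard if $1/\alpha+1/\beta>1$. The symmetric threshold is therefore two, and globalized robust satisficing is Unique-Games-hard to approximate within any constant.

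For general linear recourse in dimension $I$, we construct instances that are tractable under the $L_{p_1}$-norm alone and under the $L_{p_2}$-norm alone. When these norms are combined, norm equivalence gives $\alpha\beta=I^{|1/p_1-1/p_2|}$, and lowering this exponent is NP-hard.

*Key words:* Globalized robustness; robust satisficing; two-stage optimization; hardness of approximation.

## 1. Introduction

Models for decisions under uncertainty differ in which distributions they protect against and how strictly. *Distributionally robust optimization* enforces a constraint throughout an ambiguity set, such as a Wasserstein ball (Mohajerin Esfahani and Kuhn 2018). *Robust satisficing* permits a violation proportional to the distance from a reference distribution (Long et al. 2023). Building on Ben-Tal et al. (2006), Liu et al. (2023) join the two in the *globalized distributionally robust counterpart*.

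A central message of Liu et al. is that this combination usually adds no computational cost. They establish this for a single Wasserstein distance (their Lemma 1), and they apply the result to two-stage problems, with network lot-sizing as the test case. They also allow two different transport costs when the cost function is an explicit maximum of concave pieces (their Theorem 2). We ask how far the message extends when two-stage recourse and two distances occur together.

Two-stage Wasserstein problems can be NP-hard already with one norm (Hanasusanto and Kuhn 2018), and Linhares and Swamy (2019) give approximation algorithms for discrete problems with one metric. To isolate the cost of globalization, we need problems whose single-norm versions are easy. Supermodularity is a known source of such problems (Natarajan et al. 2023, Long et al. 2024). Several transport distances also appear in Rychener et al. (2024), where the balls are intersected rather than composed. We know of no earlier approximation threshold for the two-norm globalized counterpart.

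We obtain three results.

1. For lot-sizing with regional norms, equal or nested partitions can be handled exactly in polynomial time. For arbitrary partitions, we give a polynomial-time $(\alpha,\beta)$-approximation whenever $1/\alpha+1/\beta<1$.
2. We prove that this curve is the limit: approximation is Unique-Games-hard whenever $1/\alpha+1/\beta>1$, even with one sample.
3. For general linear recourse and two different $L_p$-norms, tractability of both single-norm models does not help to lower the exponent given by norm equivalence, unless P = NP.

The second result draws on vertex cover in multipartite hypergraphs. There, Lovász (1975) gave a rounding algorithm, Aharoni et al. (1996) a matching integrality gap, and Guruswami et al. (2015) matching hardness through the framework of Kumar et al. (2011). We borrow the level structure of the gap examples and the reduction scheme of Kumar et al. Those results concern one total weight, whereas we must control three weights separately.

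Section 2 defines the model, Section 3 treats lot-sizing, and Section 4 treats general recourse. Proofs are in Appendix EC.1.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$, and $\mathcal P(\Xi)$ denotes the distributions on $\Xi$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. A function $h$ is supermodular if $h(z\vee z')+h(z\wedge z')\ge h(z)+h(z')$. All input data are rational.

A problem is *UG-hard* if it is NP-hard under the Unique Games Conjecture (Khot 2002). The preprint OpenAI (2026) announces a proof of that conjecture. Granting it, "UG-hard" can be read as "NP-hard" throughout.

## 2. Model

Let $\Xi\subset\mathbb R^I$ be a bounded box, and let $\hat{\mathbb P}$ be the empirical distribution of $\hat\xi_1,\dots,\hat\xi_N\in\Xi$. Let $d_A$ and $d_B$ be the type-1 Wasserstein distances with ground norms $\|\cdot\|_A$ and $\|\cdot\|_B$. For a continuous second-stage cost $f$, a radius $\theta\ge0$, and a tolerance $\gamma\ge0$, define

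$$
Z(x;\theta,\gamma)=\sup\Big\{\mathbb E_{\mathbb P}[f(x,\tilde\xi)]-\gamma\, d_A(\mathbb P,\mathbb Q)\ \Big|\ \mathbb P,\mathbb Q\in\mathcal P(\Xi),\ d_B(\mathbb Q,\hat{\mathbb P})\le\theta\Big\}.
$$

Over a compact set $\mathcal X$, the globalized adaptive distributionally robust model has value

$$
\mathrm{Opt}(\theta,\gamma)=\min_{x\in\mathcal X}\ \{c^\top x+Z(x;\theta,\gamma)\}. \tag{G-ADRO}
$$

For a target $\tau$, the globalized adaptive robust satisficing model has value

$$
\gamma^\star=\inf\{\gamma\ge0\mid \mathrm{Opt}(\theta,\gamma)\le\tau\}. \tag{G-ARS}
$$

The ordinary models are ADRO, which is G-ADRO with $\gamma=\infty$, and ARS, which is G-ARS with $\theta=0$. Each involves only one norm.

We use the dual representation from the proof of Theorem 2 in Liu et al.:

$$
Z(x;\theta,\gamma)=\inf_{t\ge0}\Big\{\theta t+\frac1N\sum_{n\in[N]}S_n(x;\gamma,t)\Big\}, \tag{1}
$$

where

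$$
S_n(x;\gamma,t)=\max_{\xi,\zeta\in\Xi}\big\{f(x,\xi)-\gamma\|\xi-\zeta\|_A-t\|\zeta-\hat\xi_n\|_B\big\}.
$$

If both norms equal $\|\cdot\|$, their Lemma 1 gives

$$
Z(x;\theta,\gamma)=\inf_{t\in[0,\gamma]}\Big\{\theta t+\frac1N\sum_{n\in[N]}\max_{\xi\in\Xi}\big\{f(x,\xi)-t\|\xi-\hat\xi_n\|\big\}\Big\}. \tag{2}
$$

In the spirit of Ben-Tal and Nemirovski (2002), we measure conservatism by how much the robustness requirement must be strengthened to explain the cost of a solution.

**Definition 1.** For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation* is a pair $(x,\tau)\in\mathcal X\times\mathbb R$ with

$$
c^\top x+Z(x;\theta,\gamma)\ \le\ \tau\ \le\ \mathrm{Opt}(\alpha\theta,\gamma/\beta).
$$

The two-norm value can be far from both single-norm values.

**Example 1.** Index the coordinates by the cells in the first row and first column of an $m\times m$ array, where $m\ge2$. Let $\|\cdot\|_A$ sum the largest absolute entries of the rows, and let $\|\cdot\|_B$ do the same for the columns. Take the unit box, one sample at $0$, and $f(\xi)=(1-\sum_i(1-\xi_i))^+$.

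We have $f(\xi)\le\min_i\xi_i\le\|\xi\|/m$ for either norm. By (2), both single-norm values at $(\theta,\gamma)=(1,1/2)$ are at most $1/m$. With two norms, $\mathbb Q$ can raise the first column to one, and $\mathbb P$ can then raise the first row. Hence $Z\ge1/2$.

## 3. Approximation Threshold for Network Lot-Sizing

Consider the problem in Section 5 of Liu et al., with $\mathcal X=[0,\bar x]$, $\Xi=[0,\bar\xi]$, and nonnegative costs $c,q,l$. Its second-stage cost is

$$
f(x,\xi)=\min_{y,w\ge0}\Big\{\sum_{i,j}q_{ij}y_{ij}+\sum_il_iw_i\ \Big|\ x_i+w_i+\sum_jy_{ji}-\sum_jy_{ij}\ge\xi_i\quad\forall i\in[I]\Big\}.
$$

After a change of units, $\bar\xi$ and the samples are integral. Put $D=\max_i\bar\xi_i$.

The input also contains two partitions $\mathcal A$ and $\mathcal B$ of the stores into *regions*, with positive weights. They define the *regional norms*

$$
\|z\|_A=\sum_{R\in\mathcal A}a_R\max_{i\in R}|z_i|,\qquad \|z\|_B=\sum_{R\in\mathcal B}b_R\max_{i\in R}|z_i|.
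$$

Such a norm charges once for a demand shock shared by a region. Singleton regions give the $L_1$-norm, and a single region gives the $L_\infty$-norm. We write $A(i)$ and $B(i)$ for the regions containing store $i$. In this section, $\alpha$ and $\beta$ are fixed rationals.

### 3.1. Exact Solution: Nested Partitions

For $z\ge0$, let $h_n(x,z)=f(x,(\hat\xi_n+z)\wedge\bar\xi)$.

**Lemma 1.** *The function $h_n(x,\cdot)$ is nondecreasing and supermodular, and*

$$
S_n(x;\gamma,t)=\max_{u\in\mathbb R_+^{\mathcal A},\,v\in\mathbb R_+^{\mathcal B}}\Big\{h_n\big(x,(u_{A(i)}+v_{B(i)})_{i\in[I]}\big)-\gamma a^\top u-t\,b^\top v\Big\}. \tag{3}
$$

*Some maximizer has all its entries in $\{0,1,\dots,D\}$.*

We call the partitions *nested* if one refines the other.

**Proposition 1.** *For lot-sizing with nested partitions, G-ADRO and G-ARS can be solved exactly in polynomial time. So can ADRO and ARS under any regional norm.*

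This covers any regional norm paired with itself, with $L_1$, or with $L_\infty$. In particular, it covers the $L_1$ models that Liu et al. approximate by decision rules. Its proof uses standard submodular minimization, and it serves as our baseline.

### 3.2. Safe Approximation: Sharing the Regional Charges

When the partitions cross, the objective in (3) need not be supermodular. We give each store its own copies of the two regional shocks and divide each region's charge among its stores. This is a Lagrangian decomposition in the sense of Guignard and Kim (1987).

Suppose $1/\alpha+1/\beta<1$, and define $\eta>0$ by $(1+\eta)(1/\alpha+1/\beta)=1$. Let $\Gamma$ consist of $0$ and the powers $1,1+\eta,(1+\eta)^2,\dots$, up to the first that is at least $D$. Define $\tilde S_n(x;\gamma,t)$ as the value of

$$
\begin{array}{lll}
\min\limits_{s,\varphi,\chi} & s\\
\text{s.t.} & h_n(x,r+r')-\sum_{i}\big(\varphi_i(r_i)+\chi_i(r'_i)\big)\le s & \forall r,r'\in\Gamma^I\\[2pt]
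& \sum_{i\in R}\varphi_i(z)=\gamma a_Rz/(1+\eta) & \forall R\in\mathcal A,\ z\in\Gamma\\[2pt]
& \sum_{i\in R}\chi_i(z)=t\,b_Rz/(1+\eta) & \forall R\in\mathcal B,\ z\in\Gamma.
\end{array} \tag{4}
$$

**Lemma 2.** *For all $x\in\mathcal X$ and $\gamma,t\ge0$,*

$$
S_n(x;\gamma,t)\ \le\ \tilde S_n(x;\gamma,t)\ \le\ S_n(x;\gamma/\beta,t/\alpha).
$$

**Theorem 1 (Upper bound).** *If $1/\alpha+1/\beta<1$, then an $(\alpha,\beta)$-approximation for lot-sizing with any two regional norms can be computed in polynomial time.*

### 3.3. Lower Bound: The Price of Crossing Partitions

Introduce a third partition $\mathcal C$ of the stores into *sites*, with weights $\kappa_C\in(0,1]$. Place the sites at distinct integer points of a line, and let $q_{ij}$ be the distance between the sites of $i$ and $j$. Set

$$
\Xi=[0,1]^I,\quad N=1,\quad\hat\xi_1=0,\quad c=0,\quad l_i=1,\quad \bar x_i=1-\kappa_C/|C|\ \ \text{for } i\in C. \tag{5}
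$$

A *selection* consists of $\mathcal S\subseteq\mathcal A$ and $\mathcal T\subseteq\mathcal B$, with total weights $a(\mathcal S)$ and $b(\mathcal T)$. It *covers* a site if every store of that site lies in a selected region. Let $\kappa(\mathcal S,\mathcal T)$ be the total weight of the covered sites.

**Lemma 3.** *Instance (5) satisfies*

$$
\mathrm{Opt}(\theta,1)\le\theta+\max_{\mathcal S,\mathcal T}\{\kappa(\mathcal S,\mathcal T)-a(\mathcal S)-b(\mathcal T)\}.
$$

*Moreover, $\mathrm{Opt}(\theta,\gamma)\ge\kappa(\mathcal S,\mathcal T)-\gamma a(\mathcal S)$ for every selection with $b(\mathcal T)\le\theta$.*

Our main result shows that the curve in Theorem 1 cannot be moved.

**Theorem 2 (Lower bound).** *Fix $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$. There is a rational $\theta>0$ for which it is UG-hard to distinguish, among instances of the form (5), between*

$$
\mathrm{Opt}(\theta,\beta)\ge\alpha\theta+2\qquad\text{and}\qquad\mathrm{Opt}(\alpha\theta,1)\le\alpha\theta+1.
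$$

*Consequently, computing an $(\alpha,\beta)$-approximation for lot-sizing with two regional norms is UG-hard.*

For $\alpha=\beta$, the threshold is two. Taking $\alpha=1$ and the target $\tau=\theta+1$ gives a consequence for satisficing.

**Corollary 1.** *For every constant $\beta>1$, it is UG-hard to distinguish $\gamma^\star\le1$ from $\gamma^\star\ge\beta$ in the G-ARS lot-sizing model with two regional norms.*

On these same instances, Proposition 1 solves all four single-norm models exactly, under either norm. The hardness comes from combining the two distances.

## 4. Extension to General Linear Recourse

Let $\mathrm{Opt}^A$ and $\mathrm{Opt}^B$ denote the G-ADRO values when the indicated norm is used for both distances. Norm equivalence always provides an approximation.

**Proposition 2.** *Suppose $\|\cdot\|_A\le C_1\|\cdot\|_B$ and $\|\cdot\|_B\le C_2\|\cdot\|_A$. An optimal solution attaining the smaller of $\mathrm{Opt}^A(C_1\theta,\gamma)$ and $\mathrm{Opt}^B(\theta,\gamma/C_2)$, together with that value, is an $(\alpha,\beta)$-approximation for all $\alpha,\beta\ge1$ with $\alpha\beta\ge C_1C_2$.*

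For the $L_{p_1}$- and $L_{p_2}$-norms, we can take $C_1C_2=I^\Delta$ with $\Delta=|1/p_1-1/p_2|$. This exponent is optimal even if both single-norm problems are easy for every data set.

**Theorem 3.** *Fix distinct $p_1,p_2\in[1,\infty]$, each rational or infinite, and fix $\sigma,\sigma'\ge0$ with $\sigma+\sigma'<\Delta$. There is a family of second-stage linear programs on boxes, with right-hand side uncertainty, relatively complete recourse, and no first-stage decision, that has the following properties.*

*(i) Suppose both ground norms are $L_{p_1}$, or both are $L_{p_2}$. For any member and any $N$ samples, one can compute in polynomial time a maximum of at most $N+1$ affine functions that has the same value $Z$ as $f$ for all $\theta\ge0$ and $\gamma\in[0,\infty]$.*

*(ii) For $\|\cdot\|_A=\|\cdot\|_{p_1}$ and $\|\cdot\|_B=\|\cdot\|_{p_2}$, computing an $(I^\sigma,I^{\sigma'})$-approximation on this family is NP-hard, even with $N=1$.*

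Part (i) reduces each single-norm model to the convex program in Proposition 1 of Liu et al. For $L_1$ and $L_\infty$, that program is a linear program of polynomial size. Thus the pair $(L_1,L_\infty)$ costs nothing in lot-sizing, while for general recourse it rules out $\sigma+\sigma'<1$ unless P = NP.

The construction stores a truth assignment twice, so that each norm can decode one copy. Codes have also been used to separate computational tasks in adversarial learning (Degwekar et al. 2019).

## 5. Conclusion

The computational advantage that Liu et al. establish for one Wasserstein distance has a precise limit in two-stage problems with two distances. For lot-sizing with regional norms, polynomial time and UG-hardness meet at the curve $1/\alpha+1/\beta=1$. For general recourse with two $L_p$-norms, the exponent of norm equivalence is optimal unless P = NP. We have not settled the points on the curve itself. The threshold for lot-sizing without transshipment also remains open.

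# E-Companion

## EC.1. Proofs

Besides (1) and (2), we use four published results.

**Fact A** (Grötschel et al. 1988). A linear program whose constraints have polynomial encoding length can be solved in polynomial time from a polynomial-time separation oracle. A supermodular function that can be evaluated in polynomial time can be maximized in polynomial time over a product of explicitly listed finite chains, also under constraints of the form $z_i\ge z_j$. (Encoding each variable by its threshold indicators gives submodular minimization over a ring family.)

**Fact B** (Tchen 1980). Among random vectors with given finitely supported marginals, the comonotone one maximizes the expectation of every supermodular function.

**Fact C** (Khot and Regev 2008). A unique game consists of a bipartite graph with parts $W$ and $V$ and a permutation $\pi_e$ of $[L]$ for each edge. A labeling $\ell$ satisfies $e=(w,v)$ if $\ell(w)=\pi_e(\ell(v))$. For every $\varepsilon>0$, there is an $L$ for which it is UG-hard to distinguish the following cases, on graphs where all vertices of $W$ have the same degree.

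- *Yes:* some labeling satisfies every edge incident to a set $W'\subseteq W$ with $|W'|\ge(1-\varepsilon)|W|$.
- *No:* every labeling satisfies at most an $\varepsilon$ fraction of the edges.

The *influence* of a coordinate on a function of independent bits is the expected conditional variance of the function given all other coordinates.

**Fact D** (Mossel 2010, Theorem 1.14, for three bits). Let $\nu$ be a distribution on $\{0,1\}^3$ under which no bit is almost surely determined by the other two. For every $\delta>0$, there is a $\tau_0>0$ such that the following holds for all $L$. If $(X,Y,U)\sim\nu^{\otimes L}$ and $F(X),G(Y),H(U)\in[0,1]$ have means at least $\delta$ and all influences at most $\tau_0$, then $\mathbb E[F(X)G(Y)H(U)]>0$.

The hypothesis on $\nu$ says that the maximal correlations in Mossel's theorem are below one, which makes his Gaussian lower bound positive.

**Proof of Lemma 1.** Linear programming duality gives

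$$
f(x,\xi)=\max_{\lambda\in\Lambda}\lambda^\top(\xi-x),\qquad\Lambda=\{\lambda\mid0\le\lambda\le l,\ \lambda_j-\lambda_i\le q_{ij}\ \ \forall i,j\}. \tag{EC.1}
$$

Thus $f$ is nondecreasing in $\xi$ and nonincreasing in $x$. The set $\Lambda$ is closed under $\vee$ and $\wedge$. If $\lambda$ and $\lambda'$ are optimal for $\xi$ and $\xi'$, then rearrangement in each coordinate gives

$$
(\lambda\vee\lambda')^\top\big((\xi\vee\xi')-x\big)+(\lambda\wedge\lambda')^\top\big((\xi\wedge\xi')-x\big)\ge f(x,\xi)+f(x,\xi').
$$

Hence $f(x,\cdot)$ is supermodular. Both properties pass to $h_n(x,\cdot)$, because $z\mapsto(\hat\xi_n+z)\wedge\bar\xi$ acts monotonically on each coordinate.

Given $\xi,\zeta\in\Xi$, put $u_R=\max_{i\in R}|\xi_i-\zeta_i|$ and $v_R=\max_{i\in R}|\zeta_i-\hat\xi_{ni}|$. Monotonicity yields "$\le$" in (3). Conversely, given $u,v\ge0$, put

$$
\zeta_i=\min\{\bar\xi_i,\hat\xi_{ni}+v_{B(i)}\},\qquad\xi_i=\min\{\bar\xi_i,\hat\xi_{ni}+v_{B(i)}+u_{A(i)}\}.
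$$

Then $\|\xi-\zeta\|_A\le a^\top u$ and $\|\zeta-\hat\xi_n\|_B\le b^\top v$, which yields "$\ge$".

Finally, fix a $\lambda$ that is optimal at a maximizer of (3). Up to a constant, the remaining problem maximizes $\lambda^\top z-\gamma a^\top u-t\,b^\top v$ subject to

$$
0\le z\le\bar\xi-\hat\xi_n,\qquad z_i\le u_{A(i)}+v_{B(i)}\ \ \forall i,\qquad0\le u,v\le D.
$$

Apart from the bounds, the constraint matrix is an identity matrix beside a negated bipartite incidence matrix. It is totally unimodular, so an integral optimum exists. ∎

**Proof of Proposition 1.** Formula (3) is symmetric in the two partitions, so suppose $\mathcal A$ refines $\mathcal B$. For $R\in\mathcal A$ contained in $R'\in\mathcal B$, substitute $r_R=u_R+v_{R'}$. The objective becomes $h_n(x,(r_{A(i)})_i)$ plus a linear function of $(r,v)$, which is supermodular. The constraints become $r_R\ge v_{R'}\ge0$.

We claim that some optimum has all its entries in $E_n=\{0\}\cup\{\bar\xi_i-\hat\xi_{ni}\mid i\in[I]\}$. Truncating all entries at $\max E_n$ does not lower the objective. Now fix an optimal $\lambda$, and move together all variables that share one value outside $E_n$. The objective is affine until they meet another variable or a point of $E_n$, so one direction does not lower it. Each move reduces the number of distinct values outside $E_n$, which proves the claim.

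By Fact A, we can compute $S_n$ and a maximizer in polynomial time. By Lemma 1 and (EC.1), $S_n$ is a maximum of affine functions of $(x,\gamma,t)$, indexed by vertices of $\Lambda$ and integral $(u,v)$. These functions have polynomial encoding length. We can therefore separate the constraints $s_n\ge S_n(x;\gamma,t)$.

By (1), both globalized models are linear programs over these constraints, and Fact A applies. For the ordinary models, take the two norms equal. Setting $\theta=0$ gives ARS, and treating $\gamma$ as a variable equal to $t$ gives ADRO. ∎

**Proof of Lemma 2.** Take an integral maximizer $(u,v)$ of (3) with entries at most $D$, and round each entry up to $\Gamma$. This multiplies it by at most $1+\eta$. Insert the rounded values of $u_{A(i)}$ and $v_{B(i)}$ as $r_i$ and $r_i'$ in (4). Monotonicity of $h_n$ and the equality constraints give $s\ge S_n(x;\gamma,t)$.

For the second inequality, dualize the first group of constraints in (4). The multipliers form a distribution of a random pair $(r,r')\in\Gamma^I\times\Gamma^I$. Minimizing over $\varphi$ and $\chi$ gives $-\infty$ unless the law of $r_i$ depends only on $A(i)$ and the law of $r_i'$ depends only on $B(i)$. Hence, for some such distribution,

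$$
\tilde S_n=\mathbb E[h_n(x,r+r')]-\frac{\gamma}{1+\eta}\sum_{R\in\mathcal A}a_R\int_0^1U_R-\frac{t}{1+\eta}\sum_{R\in\mathcal B}b_R\int_0^1V_R. \tag{EC.2}
$$

Here $U_R(\omega)=\min\{z\mid\mathbb P[r_i>z]\le\omega\}$ for $i\in R$ is the upper quantile function, and $V_R$ is defined likewise from $r'_i$.

Let $\sigma_A=(1+\eta)/\beta$ and $\sigma_B=(1+\eta)/\alpha$, so that $\sigma_A+\sigma_B=1$. For $\omega\in(0,1)$, define

$$
u_R(\omega)=U_R(\sigma_A\omega),\qquad v_R(\omega)=V_R(\sigma_B\omega).
$$

A union bound, as in Makarov (1982), gives

$$
\mathbb P[r_i+r_i'>u_{A(i)}(\omega)+v_{B(i)}(\omega)]\le\omega.
$$

So the upper $\omega$-quantile of $r_i+r_i'$ is at most $u_{A(i)}(\omega)+v_{B(i)}(\omega)$. Fact B and monotonicity imply

$$
\mathbb E[h_n(x,r+r')]\le\int_0^1h_n\big(x,(u_{A(i)}(\omega)+v_{B(i)}(\omega))_i\big)\,\mathrm d\omega.
$$

The quantiles are nonnegative, so $\int_0^1U_R\ge\sigma_A\int_0^1u_R$ and $\int_0^1V_R\ge\sigma_B\int_0^1v_R$. Substituting in (EC.2) bounds $\tilde S_n$ by an average of objective values of (3) with prices $(\gamma/\beta,t/\alpha)$. Each of these values is at most $S_n(x;\gamma/\beta,t/\alpha)$. ∎

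**Proof of Theorem 1.** Minimize $c^\top x+\theta t+\frac1N\sum_ns_n$ over $x\in\mathcal X$ and $t\ge0$, with one copy of the variables and constraints of (4) for each sample. By (EC.1), this is a linear program. It has polynomially many variables, and its constraints have polynomial encoding length.

To separate the first group of constraints, compute

$$
\psi_i(z)=\min\{\varphi_i(r)+\chi_i(r')\mid r,r'\in\Gamma,\ r+r'=z\}\qquad\forall z\in\Gamma+\Gamma.
$$

Then maximize the supermodular function $h_n(x,z)-\sum_i\psi_i(z_i)$ over $(\Gamma+\Gamma)^I$. By Fact A, the linear program can be solved in polynomial time.

Let $x$ be optimal, and let $\tau$ be the optimal value. The first inequality of Lemma 2 and (1) give $c^\top x+Z(x;\theta,\gamma)\le\tau$. The second, with the substitution $t=\alpha t'$, gives $\tau\le\mathrm{Opt}(\alpha\theta,\gamma/\beta)$. ∎

**Proof of Lemma 3.** Since $c=0$, the decision $\bar x$ is optimal. The set $\Lambda$ consists of the vectors in $[0,1]^I$ that are constant on each site. Hence

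$$
f(\bar x,\xi)=\sum_{C\in\mathcal C}\Big(\kappa_C-\sum_{i\in C}(1-\xi_i)\Big)^+.
$$

For binary $\xi$, site $C$ contributes $\kappa_C$ if all its demands equal one, and zero otherwise. Lemma 1 with $D=1$ therefore gives

$$
S_1(\bar x;\gamma,t)=\max_{\mathcal S,\mathcal T}\{\kappa(\mathcal S,\mathcal T)-\gamma a(\mathcal S)-t\,b(\mathcal T)\}.
$$

Taking $t=1$ in (1) proves the first claim. The second follows from (1) because $t(\theta-b(\mathcal T))\ge0$ for all $t\ge0$. ∎

**Proof of Theorem 2.**

*Step 1: Constants.* For a large $s$ that makes both quantities integers, set $k_1=s/\beta$ and $k_2=s/\alpha$. Put

$$
k=k_1+k_2,\qquad M=k+1,\qquad\theta=\frac{k_2^2}{2M}+2.
$$

With $g=1/\alpha+1/\beta>1$, we have

$$
\frac{k^2-\beta k_1^2-\alpha k_2^2}{2M}=\frac{s^2(g^2-g)}{2(sg+1)}\longrightarrow\infty\qquad\text{as }s\to\infty.
$$

We can therefore fix $s$ so that

$$
\frac{k^2}{2M}-1-\beta\Big(\frac{k_1^2}{2M}+2\Big)\ge\alpha\theta+2. \tag{EC.3}
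$$

Take a unique game from Fact C, with $\varepsilon\le1/(4M)$ to be fixed in Step 6. Let $\mu_j$ be the law of a random subset of $[L]$ that contains each label independently with probability $j/M$. We call this probability the *bias*. Set $\varpi_1=M$ and $\varpi_j=1$ for $j\ge2$.

*Step 2: The instance.* For $w\in W$ and subsets $X,Y,U\subseteq[L]$, create the following regions and sites.

| Partition | Index | Level | Weight |
|---|---|---|---|
| $\mathcal A$ | $(w,j,X)$ | $j\in[k_1]$ | $\varpi_j\mu_j(X)/\lvert W\rvert$ |
| $\mathcal B$ | $(w,j',Y)$ | $j'\in[k_2]$ | $\varpi_{j'}\mu_{j'}(Y)/\lvert W\rvert$ |
| $\mathcal C$ | $(w,m,U)$ | $m\in[k-1]$ | $\mu_m(U)/\lvert W\rvert$ |

Create one store for each choice of

- a vertex $v\in V$ and edges $e=(w,v)$, $e'=(w',v)$, $e''=(w'',v)$, not necessarily distinct;
- levels $j,j',m$ with $m<j+j'$;
- sets $X,Y,U\subseteq[L]$ with $U\subseteq X\cup Y$.

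This store belongs to $(w,j,\pi_eX)\in\mathcal A$, to $(w',j',\pi_{e'}Y)\in\mathcal B$, and to $(w'',m,\pi_{e''}U)\in\mathcal C$. Every region and site is nonempty. Since $M$ and $L$ are constants, the resulting instance (5) has polynomial size.

*Step 3: The Yes case.* Select every region whose vertex $w$ lies outside $W'$, and every region whose set contains $\ell(w)$. Then

$$
a(\mathcal S)\le\sum_{j\in[k_1]}\frac{\varpi_j\,j}{M}+2M\varepsilon\le\frac{k_1^2}{2M}+2,
$$

and likewise $b(\mathcal T)\le\theta$.

Consider a site whose vertex $w''$ lies in $W'$ and whose set contains $\ell(w'')$. For any of its stores, the edge $e''$ is satisfied, so $\ell(v)\in U\subseteq X\cup Y$. Suppose $\ell(v)\in X$. Then either $w\notin W'$ or $\ell(w)\in\pi_eX$, so the store's $\mathcal A$-region is selected. The case $\ell(v)\in Y$ is symmetric. Thus the site is covered, and

$$
\kappa(\mathcal S,\mathcal T)\ge(1-\varepsilon)\frac{k(k-1)}{2M}\ge\frac{k^2}{2M}-1.
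$$

Lemma 3 and (EC.3) give $\mathrm{Opt}(\theta,\beta)\ge\alpha\theta+2$.

*Step 4: Smoothing in the No case.* By Lemma 3, it suffices to show that every selection satisfies

$$
\kappa(\mathcal S,\mathcal T)-a(\mathcal S)-b(\mathcal T)\le1. \tag{EC.4}
$$

Fix a selection. Let $F_{w,j}(X)$ be the probability that $(w,j,X')\notin\mathcal S$, where $X'$ is obtained from $X$ by adding each missing label independently. The probability of addition is chosen to turn bias $(j-\frac14)/M$ into bias $j/M$. Define $G_{w,j'}$ in the same way from $\mathcal T$.

Let $H_{w,m}(U)$ be the probability that $(w,m,U')$ is covered, where $U'$ is obtained from $U$ by independent deletions that turn bias $(m+\frac14)/M$ into bias $m/M$. Means and influences of these three kinds of functions always refer to the shifted biases.

In each coordinate, the bits before and after smoothing have a correlation $\rho\in(0,1)$ that depends only on $M$, the level, and the type of smoothing. In the orthonormal product bases, smoothing multiplies each coefficient of degree $d$ by $\rho^d$. The influences of a smoothed indicator therefore sum to at most $\max_d d\rho^{2d}$. Let $K$ be a common bound on these sums. It depends only on $M$.

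For $v\in V$, let $F_{v,j}(X)$ be the average of $F_{w,j}(\pi_eX)$ over the edges $e=(w,v)$. Define $G_{v,j'}$ and $H_{v,m}$ likewise. Then

$$
F_{v,j}(X)\,G_{v,j'}(Y)\,H_{v,m}(U)=0\qquad\text{if }m<j+j'\text{ and }U\subseteq X\cup Y. \tag{EC.5}
$$

Indeed, enlarging $X$ and $Y$ and shrinking $U$ preserves the inclusion. A positive product would thus exhibit a store that lies in a covered site but in no selected region.

Draw $v$ as the endpoint in $V$ of a uniformly random edge. The other endpoint is uniform on $W$, and smoothing preserves means. So the left-hand side of (EC.4) equals the expectation of

$$
\Phi_v=\sum_m\mathbb E H_{v,m}-\sum_j\varpi_j(1-\mathbb EF_{v,j})-\sum_{j'}\varpi_{j'}(1-\mathbb EG_{v,j'}).
$$

Note that $\Phi_v\le M$ for every $v$.

*Step 5: Vertices with small influences.* For levels with $m<j+j'$, define a law on three bits as follows. The first two bits are never both one, and their means are $(j-\frac14)/M$ and $(j'-\frac14)/M$. If both are zero, the third is zero. Otherwise, the third is one with probability

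$$
\frac{m+\frac14}{j+j'-\frac12}\in(0,1).
$$

The third bit has mean $(m+\frac14)/M$. The support is $\{000,100,010,101,011\}$, so no bit is determined by the other two.

Put $\delta=1/(8M)$, and choose one $\tau_0$ in Fact D that works for all these finitely many laws. Call $v$ *quiet* if all its functions have all influences at most $\tau_0$. For a quiet $v$, define

$$
J=\{j\mid\mathbb EF_{v,j}\ge\delta\},\qquad J'=\{j'\mid\mathbb EG_{v,j'}\ge\delta\},\qquad J''=\{m\mid\mathbb EH_{v,m}\ge\delta\},
$$

and let

$$
P=\sum_{j\in[k_1]\setminus J}\varpi_j+\sum_{j'\in[k_2]\setminus J'}\varpi_{j'}\le3M.
$$

We claim that $|J''|\le P$. If $J$ or $J'$ is empty, then $P\ge\varpi_1=M>|J''|$. Otherwise, Fact D and (EC.5) force $m\ge\max J+\max J'$ for all $m\in J''$. Since also $m\le k-1$,

$$
|J''|\le(k_1-\max J)+(k_2-\max J')\le P.
$$

Every quiet vertex therefore satisfies

$$
\Phi_v\le|J''|+M\delta-(1-\delta)P\le4M\delta=\tfrac12.
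$$

*Step 6: Almost all vertices are quiet.* For each $w$, list the labels that have influence at least $\tau_0/2$ on one of its at most $2M$ functions. The list has at most $4MK/\tau_0$ entries. Label $w$ uniformly from its list, or arbitrarily if the list is empty.

Give each non-quiet $v$ a label $i$ that has influence greater than $\tau_0$ on one of its functions, and label quiet vertices arbitrarily. Influence is convex in the function and is at most one. Hence, for at least a $\tau_0/2$ fraction of the edges $e=(w,v)$, the label $\pi_e(i)$ is on the list of $w$. The expected fraction of satisfied edges is at least

$$
\mathbb P[v\text{ is not quiet}]\cdot\frac{\tau_0^2}{8MK}.
$$

This fraction is at most $\varepsilon$. Neither $K$ nor $\tau_0$ depends on $L$, so we may choose $\varepsilon\le\tau_0^2/(16M^2K)$. Non-quiet vertices then have probability at most $1/(2M)$, and

$$
\mathbb E\Phi_v\le\frac12+M\cdot\frac1{2M}=1.
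$$

This proves (EC.4), and Lemma 3 gives $\mathrm{Opt}(\alpha\theta,1)\le\alpha\theta+1$.

Finally, an $(\alpha,\beta)$-approximation at $\gamma=\beta$ returns a value between $\mathrm{Opt}(\theta,\beta)$ and $\mathrm{Opt}(\alpha\theta,1)$. It therefore distinguishes the two cases. ∎

**Proof of Proposition 2.** Fix $x$, and write $Z^A$ and $Z^B$ for the single-norm versions of $Z$. Since $d_A\le C_1d_B$ and $d_A\ge d_B/C_2$, both $Z^A(x;C_1\theta,\gamma)$ and $Z^B(x;\theta,\gamma/C_2)$ are at least $Z(x;\theta,\gamma)$.

For $t\ge0$, put $T(t)=\alpha\theta t+\frac1N\sum_nS_n(x;\gamma/\beta,t)$. There are two cases.

- If $\alpha t\ge C_1\gamma/\beta$, use the multiplier $\gamma/\beta$ in (2), and take $\zeta=\hat\xi_n$ in $S_n$. This gives $Z^A(x;C_1\theta,\gamma)\le T(t)$.
- Otherwise, $t<C_1\gamma/(\alpha\beta)\le\gamma/C_2$. Use the multiplier $t$ in (2), and take $\zeta=\xi$ in $S_n$. This gives $Z^B(x;\theta,\gamma/C_2)\le T(t)$.

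By (1), the smaller of the two values is at most $Z(x;\alpha\theta,\gamma/\beta)$. Adding $c^\top x$ and minimizing over $x$ completes the proof. ∎

**Proof of Theorem 3.** We reduce from 3SAT with $k\ge2$ variables and three literals per clause. Increasing $\sigma$ and $\sigma'$ slightly, we may assume they are rational. Choose a rational $\epsilon>0$ with $\sigma+\sigma'+2\epsilon<\Delta$.

*Step 1: The support.* Put $\rho(m)=m^{1/p_1-1/p_2}$. Define block sizes $m_U,m_Y,m_V$, the smallest of which is one, by

$$
\rho(m_U)=I^{-\sigma'-\epsilon}\rho(m_Y),\qquad\rho(m_V)=I^{\sigma+\epsilon}\rho(m_Y).
$$

The largest is $I^{(\sigma+\sigma'+2\epsilon)/\Delta}$. Take $I=k^{n_0}$, where the constant $n_0$ is sufficiently large and divisible. Then all powers of $I$ used here are integral powers of $k$, we have $I^\epsilon\ge8k$, and $2k+1$ blocks of the largest size fit into $I$ coordinates.

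The box has the following blocks.

| Number of blocks | Size | Range of each coordinate |
|---|---|---|
| $k$ | $m_U$ | $[-h_U,h_U]$, where $h_U=2(m_Y/m_U)^{1/p_2}$ |
| $k$ | $m_V$ | $[-h_V,h_V]$, where $h_V=2(m_Y/m_V)^{1/p_1}$ |
| $1$ | $m_Y$ | $[0,1]$ |

Unused coordinates range over $[0,1]$ and do not affect the cost. Let $U_j(\xi)$ and $V_j(\xi)$ be the averages of the $j$th blocks of the first two types, divided by $h_U$ and $h_V$ respectively. Let $Y(\xi)$ be the average of the last block.

Rescaling a norm only rescales $\theta$ or $\gamma$. We may therefore use $\|\cdot\|_A=m_Y^{-1/p_1}\|\cdot\|_{p_1}$ and $\|\cdot\|_B=m_Y^{-1/p_2}\|\cdot\|_{p_2}$. Hölder's inequality gives

$$
|U_j(z)|\le\tfrac12\|z\|_B,\qquad|V_j(z)|\le\tfrac12\|z\|_A,\qquad|Y(z)|\le\min\{\|z\|_A,\|z\|_B\}. \tag{EC.6}
$$

On the other hand, one block of the first type filled with $h_U$ has $A$-norm $2I^{-\sigma'-\epsilon}$. One block of the second type filled with $h_V$ has $B$-norm $2I^{-\sigma-\epsilon}$.

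*Step 2: The cost.* Let $\Omega$ be the set of $w\in[-1,1]^k$ for which the three signed literals $\pm w_j$ of each clause sum to at least $-1$. This polytope contains $0$, and its sign vectors are exactly the satisfying assignments. Define

$$
f_w(\xi)=1-2\sum_{j\in[k]}\big[(1-w_jU_j(\xi))+(1-w_jV_j(\xi))\big],\qquad f(\xi)=\max\Big\{Y(\xi),\ \max_{w\in\Omega}f_w(\xi)\Big\}.
$$

Dualizing the maximum over $\Omega$ expresses $f$ as a minimization linear program of polynomial size. It is feasible for every $\xi$, and $\xi$ appears only on its right-hand side. On $\Xi$, we have $0\le f\le1$.

Suppose $f_w(\xi)>0$ for some $\xi\in\Xi$ and $w\in\Omega$. The $2k$ nonnegative terms in the sum then total less than $1/2$. With $s=\operatorname{sign}(w)$, it follows that

$$
\|w-s\|_1<\tfrac14,\qquad s_jU_j(\xi)>\tfrac12,\qquad s_jV_j(\xi)>\tfrac12\quad\forall j. \tag{EC.7}
$$

A clause violated by $s$ would have literal sum below $-3+\frac34$ at $w$, which is impossible. Thus $s$ is satisfying, and $f_s(\xi)\ge f_w(\xi)$. On $\Xi$, therefore, $f$ is the maximum of $Y$ and the functions $f_s$ for satisfying assignments $s$.

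*Step 3: One norm.* Suppose both norms are $\|\cdot\|_A$. Let $s^n$ be the sign vector of $(V_j(\hat\xi_n))_j$, with zeros read as $+1$. Let $f'$ be the maximum of $Y$ and those $f_{s^n}$ for which $s^n$ is satisfying. Then $f'\le f$.

If $f(\xi)>f'(\xi)$, then $f(\xi)=f_s(\xi)>0$ for a satisfying $s$ that differs from every $s^n$. For each $n$, some $j$ has $s_jV_j(\hat\xi_n)\le0$. By (EC.6) and (EC.7), $\|\xi-\hat\xi_n\|_A>1$. Hence

$$
f(\xi)-t\|\xi-\hat\xi_n\|_A\le1-t\qquad\forall t\ge0.
$$

Raising the last block of $\hat\xi_n$ to one moves it by at most $1$, so this move already achieves at least $1-t$ with the cost $f'$. The inner maxima in (2) are therefore the same for $f$ and $f'$. For $\|\cdot\|_B$, repeat the argument with $U_j$ in place of $V_j$. This proves (i).

*Step 4: Two norms.* Take one sample at $0$, and set $\theta=2kI^{-\sigma-\epsilon}$ and $\gamma=I^{\sigma'}$.

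Suppose $s$ is a satisfying assignment. Let $\zeta$ equal $s_jh_V$ on the $j$th block of the second type, for each $j$, and zero elsewhere. Obtain $\xi$ from $\zeta$ by also filling the $j$th block of the first type with $s_jh_U$. Then

$$
\|\zeta\|_B\le\theta,\qquad\gamma\|\xi-\zeta\|_A\le2kI^{-\epsilon}\le\tfrac14,\qquad f(\xi)=1.
$$

The point masses at $\xi$ and $\zeta$ show that $\mathrm{Opt}(\theta,\gamma)\ge3/4$.

If the formula is unsatisfiable, then $f=Y$ on $\Xi$. By (EC.6), $f(\xi)\le\|\xi-\zeta\|_A+\|\zeta\|_B$ for all $\xi,\zeta\in\Xi$. Taking $t=1$ in (1) gives

$$
\mathrm{Opt}(I^\sigma\theta,\gamma/I^{\sigma'})\le I^\sigma\theta\le\tfrac14.
$$

An $(I^\sigma,I^{\sigma'})$-approximation thus decides satisfiability, which proves (ii). ∎
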